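# Exact Equivariance of Finite Deep Networks Trained with Data Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a single finite network, trained on augmented data from a random initialization, can become *exactly* equivariant. We prove that it does for every finite group, provided that the network is a trainable sum of parallel branches whose last hidden activation is $\tanh$. The branches may have any depth and may contain convolutions, attention and normalization. We use a weight decay that makes no reference to the group, and we assume sufficiently many samples with slightly noisy labels. With high probability, all global minimizers of the augmented objective then compute the same function, which is equivariant on the entire input space. Given enough branches, SGD with random augmentations converges to this function, and so does the manifestly equivariant architecture. The condition on the last activation cannot be dropped: with SiLU in its place, non-equivariant global minimizers occur at every sample size.

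## 1 Introduction

When a learning task has a known symmetry, one can build it into the architecture, or one can show transformed examples to an unconstrained network. The first strategy respects the symmetry at every input. The second is easier to use, but it only tells the network about finitely many orbits. It is therefore usually regarded as a way of obtaining approximate equivariance.

Nordenfors et al. (2023) compared the two strategies on the space $\mathcal E$ of equivariant parameters. Under a compatibility condition, they showed that both have the same stationary points in $\mathcal E$, but that stability can be lost under augmentation. Their analysis leaves open whether augmented training has any equivariant minimum, whether it finds one when started away from $\mathcal E$, and what happens for stochastic gradient descent (SGD).

We answer these questions for networks made of parallel branches of arbitrary depth. For any finite group, acting orthogonally on inputs and outputs, the following hold with high probability.

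1. All global minimizers of the regularized augmented risk compute one function $f^\star$, and $f^\star(gx)=gf^\star(x)$ for **all** $g$ and $x$ (Theorem 3.3).
2. At every sufficiently large **finite** width, gradient flow and SGD on augmented data converge to $f^\star$ from a Gaussian initialization. The equivariant architecture converges to the same function (Theorem 3.9).

Convexity alone gives equivariance at the training inputs and the existence of some equivariant minimizer. The difficulty is to exclude all other minimizers. The network has arbitrarily many parameters, and an augmented data set is never in general position. Our proof first shows that the group averages of all optimal branches span a space of dimension $o(n)$, where $n$ is the sample size. It then shows that averaging cannot hide any unit of an optimal branch. Consequently, all minimizers lie in a family small enough to be determined by the sample.

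### 1.1 Related work

We model augmentation as in Chen et al. (2020). For linear networks, its equivalence with restricting the architecture has been studied by Chen and Zhu (2023). For nonlinear networks, augmentation is known to give exact equivariance after averaging over an infinite ensemble (Gerken and Kessel, 2024; Nordenfors and Flinth, 2024), or in the infinite-width mean-field limit (Maass and Fontbona, 2024). Nordenfors and Flinth (2025) treat a single finite network, but explicitly penalize its distance to $\mathcal E$. Huang et al. (2026) assume that augmented training approaches an equivariant minimum, and Shahverdi et al. (2026) deduce layerwise equivariance from equivariance of the learned function. We know of no earlier result that derives exact equivariance of a finite deep nonlinear network from random initialization and a group-agnostic objective.

Several of our tools are borrowed. The convex view of wide and parallel networks is that of Bach (2017) and Haeffele and Vidal (2017). Counting active components through Stein's identity goes back to work on degrees of freedom (Meyer and Woodroofe, 2000; Zou et al., 2007; Poon and Peyré, 2022). Lemma 3.2 is a dimension argument of Sontag (2002); see also Amir et al. (2023). Lemma 3.1 extends independence properties of $\tanh$ networks (Sussmann, 1992; Vlačić and Bölcskei, 2021) by means of a theorem of Ax (1971), which has recently also been applied to Gaussian mixtures (see Améndola and Rodriguez, 2026). The entropy estimate in our convergence proof is adapted from Chizat (2022), whose convergence theorems assume a unique and non-degenerate minimizer.

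## 2 Mathematical framework

Let $X=\mathbb R^d$ and let $Y$ be a Euclidean space. A *branch* is a network
$$\Phi_A(x)=W\tanh(h_\theta(x)),\qquad A=(W,\theta)\in\operatorname{Hom}(\mathbb R^q,Y)\times\mathbb R^D,$$
where $h_\theta:X\to\mathbb R^q$ is a fixed architecture. Parameters carry the Euclidean norm. Our model is a sum of $m$ branches with trainable weights,
$$f(x)=\sum_{j=1}^m b_j\Phi_{A_j}(x),\qquad b_j=r_j^2. \tag{1}$$
For $q=1$ and affine $h_\theta$, this is a two-layer $\tanh$ network. For layered $h_\theta$, it is a deep network with block-diagonal hidden layers.

We encode (1) by $\mu=\sum_jb_j\delta_{A_j}$ and write $f=f_\mu$. All measures on the parameters below are nonnegative and finitely supported. The regularizer is
$$P(\mu)=\sum_j b_j\,\alpha(A_j),\qquad \alpha(A)=(1+|A|^2)^\kappa,$$
with a fixed integer $\kappa\ge1$. The main case is $\kappa=1$, which for frozen $b_j=1/m$ is ordinary weight decay up to a constant. We will often use that
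$$|\Phi_A(x)|\le\sqrt q\,|W|\le\sqrt q\,\alpha(A). \tag{2}$$

### 2.1 Group actions and losses

A finite group $G$ acts orthogonally on $X$ and $Y$. We write the actions as $gx$ and $gy$, and the average over $G$ as $\mathbb E_g$. A function is *equivariant* if $f(gx)=gf(x)$ for all $g,x$. The *averaged branch*
$$\overline\Phi_A(x)=\mathbb E_g\,g\,\Phi_A(g^{-1}x)$$
is always equivariant.

The loss is $\ell(v,y)=\Psi(v)-\langle v,y\rangle+\Psi^*(y)\ge0$, where $\Psi:Y\to\mathbb R$ is convex and $\Psi^*$ is its conjugate. Labels lie in $\mathcal Y=\nabla\Psi(Y)$.

**Example 2.1.** The choice $\Psi(v)=|v|^2/2$ gives the squared loss, with $\mathcal Y=Y$. The choice $\Psi(v)=\log\sum_le^{v_l}$, on the space of logits with sum zero, gives cross-entropy up to a term depending only on $y$. Then $\mathcal Y$ is the centered open simplex of soft labels.

### 2.2 The two training strategies

Let $(x_i,y_i)_{i\le n}$ be the training set and let $\lambda>0$.

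**Strategy 1: Data augmentation (Aug).** Train (1) on the objective
$$F(\mu)=\frac1n\sum_{i=1}^n\mathbb E_g\,\ell\big(f_\mu(gx_i),gy_i\big)+\lambda P(\mu).$$

**Strategy 2: Manifest equivariance (Equi).** Replace $\Phi$ by $\overline\Phi$ in (1), keep the regularizer, and train on the original data. For layered $h_\theta$, this is a layerwise equivariant network in which $G$ permutes $|G|$ tied copies of each branch.

We write $F^\star$ for the infimum of $F$ over all widths. A *minimizer* is a measure that attains it.

## 3 The minimizers and dynamics of augmented training

We work under three assumptions.

**Assumption 1.** The map $(\theta,x)\mapsto h_\theta(x)$ is built from coordinates and real constants by finitely many sums, products and exponentials, and reciprocals and square roots of everywhere positive functions. For each $x$, its derivative in $\theta$ grows at most polynomially.

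**Assumption 2.** There are an orthogonal action of $G$ on $\mathbb R^D$ and a permutation representation $\pi$ on $\mathbb R^q$ such that $h_{g\theta}(gx)=\pi(g)h_\theta(x)$.

**Assumption 3.** The function $\Psi$ is $G$-invariant, analytic and definable in the real exponential field, and $0\prec\Psi''\preceq\mathrm{id}$.

Assumption 2 does not make a branch equivariant. It says that a transformed branch is again a branch, and it holds automatically when the first layer is fully connected. With $gA=(gW\pi(g)^{-1},g\theta)$, it gives
$$\Phi_{gA}(x)=g\Phi_A(g^{-1}x),\qquad\alpha(gA)=\alpha(A),\qquad\overline\Phi_A=\mathbb E_g\Phi_{gA}.$$
Both losses of Example 2.1 satisfy Assumption 3. Appendix A discusses architectures.

By Assumption 1, $h$ is analytic and definable in the real exponential field, which is o-minimal (Wilkie, 1996). We use three standard consequences (van den Dries, 1998). A definable set has dimension at most that of its projection plus the largest fiber dimension, and projections do not increase dimension. A definable $C^1$ function has finitely many critical values. Finally, a definable family of functions has finite pseudo-dimension.

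### 3.1 The units of a network

A *unit* is a function $x\mapsto\tanh h_{\theta,l}(x)$, where $\theta\in\mathbb R^D$ and $l\le q$. Let $\mathcal U$ be the set of all units, and let $d_{\mathcal U}\ge1$ bound its pseudo-dimension. The next two lemmas are proved in Appendix C.

**Lemma 3.1.** *Non-constant units that are pairwise distinct up to sign are linearly independent, also together with the constant function $1$.*

We identify $u$ with $-u$. A finite sum $f=c_0+\sum_uc_uu$ with coefficients in $Y$ then has a well-defined set $\mathcal U(f)$ of non-constant units with $c_u\ne0$. The group permutes the units through $u\mapsto u\circ g^{-1}$. If $f$ is equivariant, $\mathcal U(f)$ is a union of orbits.

Put
$$Q=D+q|G|,\qquad K=\lfloor(n-2)/Q\rfloor.$$
We assume $n\ge2Q+2$, so that $K\ge n/(4Q)$. Let $\mathcal T(\theta_1,\dots,\theta_k)$ be the span of $1$ and the units $\tanh h_{g\theta_j,l}$, over all $g$, $j$ and $l$.

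**Lemma 3.2.** *For almost every $(x_1,\dots,x_n)\in X^n$, the following holds for all $k\le K$ and all $\theta_1,\dots,\theta_k$: a function in $\mathcal T(\theta_1,\dots,\theta_k)$ that vanishes at every $x_i$ vanishes identically.*

We call such inputs *generic*.

### 3.2 Global minimizers

We now state our main result.

**Theorem 3.3.** *Fix generic inputs. Let the labels $y_i$ be independent, with $C^1$ densities $\varrho_i$ on $Y$ whose closed supports lie in $\mathcal Y$. Suppose that*
$$\mathbb E|\nabla\log\varrho_i(y_i)|^2\le\mathcal I,\qquad\mathbb E\,\ell(0,y_i)^2\le B^2.$$
*Then, with probability at least $1-\delta_n$, all minimizers compute the same function $f^\star:X\to Y$, and $f^\star$ is equivariant. Here:*

1. *One may take $\displaystyle\delta_n=C_0\,\frac{BQ}{\lambda}\sqrt{\frac{q\,d_{\mathcal U}\,\mathcal I}{n}}$, with an absolute constant $C_0$.*
2. *If the inputs lie in a fixed cube and the labels in a fixed compact subset of $\mathcal Y$, one may also take $\delta_n=C\log^d(n+\mathcal I)/n$, with $C$ independent of $n$ and $\mathcal I$.*

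**Remark 3.4.** The data distribution need not be symmetric. The sample size is compared with the size of one branch, not with that of the network. Moreover, very little noise is needed. Smooth noise of amplitude $s$ added to arbitrary labels has $\mathcal I=O(s^{-2})$. In part 2, we thus have $\delta_n\to0$ even for $s=\exp(-n^c)$ with $c<1/d$.

The proof rests on three lemmas. For a $G$-invariant measure $\mu$, define
$$v_i=f_\mu(x_i),\qquad p_i=\frac{y_i-\nabla\Psi(v_i)}{n\lambda},\qquad\eta(A)=\sum_i\langle p_i,\overline\Phi_A(x_i)\rangle.$$

**Lemma 3.5.** *Let $N=n|G|\dim Y$. There is a minimizer with at most $N+1$ branches, and the $G$-average of a minimizer is a minimizer. All minimizers agree at the points $gx_i$. An invariant $\mu$ is a minimizer if and only if $\eta\le\alpha$ everywhere, with equality on the support of $\mu$. In that case, every measure $\nu$ satisfies*
$$F(\nu)-F^\star\ge\lambda\int(\alpha-\eta)\,d\nu. \tag{3}$$

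*Proof.* The map $A\mapsto(\Phi_A(gx_i))_{g,i}/\alpha(A)\in\mathbb R^N$ is continuous, vanishes at $0$, and tends to zero at infinity. Its image therefore has a compact convex hull $\mathcal C$. The measures with $P(\mu)=\tau$ produce exactly the value vectors in $\tau\mathcal C$. Since $\ell\ge0$, the infimum over $(\tau,c)\in[0,\infty)\times\mathcal C$ is attained. Carathéodory's theorem bounds the number of branches.

The objective is convex and $G$-invariant in $\mu$, and the risk is strictly convex in the value vector. This proves the next two claims. For invariant $\mu$, the derivative of $F$ at $\mu$ in the direction $\nu-\mu$ is $\lambda\int(\alpha-\eta)\,d(\nu-\mu)$. It is nonnegative for all $\nu$ exactly under the stated condition. By convexity it is a lower bound for $F(\nu)-F(\mu)$, which gives (3). ∎

From now on, $v$, $p$ and $\eta$ refer to an invariant minimizer. They do not depend on its choice. Let $\mathcal S$ be the set of all $A$ that have positive weight in *some* minimizer. By (3), $\eta=\alpha$ on $\mathcal S$.

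**Lemma 3.6.** *For $A\in\mathcal S$, we have $\mathcal U(\Phi_A)\subseteq\mathcal U(\overline\Phi_A)$.*

*Proof.* Otherwise, some orbit $O$ of non-constant units meets $\mathcal U(\Phi_A)$ and is disjoint from $\mathcal U(\overline\Phi_A)$. Obtain $A'$ from $A$ by setting to zero all columns of $W$ whose units lie in $O$. At least one of these columns was nonzero, so $\alpha(A')<\alpha(A)$.

Averaging does not mix different orbits. Hence $\overline\Phi_A-\overline\Phi_{A'}$ is the part of $\overline\Phi_A$ with units in $O$, which is zero. It follows that $\eta(A')=\eta(A)=\alpha(A)>\alpha(A')$, contradicting Lemma 3.5. ∎

Next, put
$$w_A=(\overline\Phi_A(x_i))_{i\le n}\in Y^n,\qquad V=\operatorname{span}\{w_A:A\in\mathcal S\},\qquad k=\dim V.$$

**Lemma 3.7.** *Under the hypotheses of Theorem 3.3, we have $\mathbb Ek\le C_1\lambda^{-1}B\sqrt{q\,d_{\mathcal U}\,\mathcal I\,n}$ with an absolute constant $C_1$. In the setting of part 2, we have $\mathbb Ek\le C\log^d(n+\mathcal I)$.*

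*Proof.* We regard $v$ as a function of $y$ on the open set $\mathcal Y^n$, and let $\nabla\Psi$ act on $Y^n$ componentwise.

*Step 1: Regularity.* Comparison with the zero measure gives, for every minimizer,
$$P(\mu)\le\frac1{n\lambda}\sum_i\ell(0,y_i). \tag{4}$$
By (2), $v$ is thus locally bounded. Let $\mu,\mu'$ be invariant minimizers for $y,y'$. Lemma 3.5 gives $\langle p,v\rangle=P(\mu)$ and $\langle p,v'\rangle\le P(\mu')$, and the same with the roles exchanged. Therefore $\langle p-p',v-v'\rangle\ge0$, that is,
$$\langle y-y',v-v'\rangle\ge\langle\nabla\Psi(v)-\nabla\Psi(v'),v-v'\rangle\ge c\,|v-v'|^2. \tag{5}$$
Here $c>0$ depends only on a bound for the $|v_i|$ and $|v_i'|$. So $v$ is locally Lipschitz and monotone. Its Jacobian $J$ exists almost everywhere and satisfies $J+J^\top\succeq0$.

*Step 2: We have $k\le\operatorname{tr}J$ wherever $J$ exists.* Choose $A_1,\dots,A_k\in\mathcal S$ such that the $w_{A_j}$ form a basis of $V$. By averaging minimizers, we find an invariant minimizer $\mu$ that gives positive weight to every $gA_j$.

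Let $w=\sum_jc_jw_{A_j}$. For small $|t|$, the measure $\mu_t=\mu+t\sum_jc_j\mathbb E_g\delta_{gA_j}$ is nonnegative and invariant, with values $v+tw$. For the labels
$$y_t=y+\nabla\Psi(v+tw)-\nabla\Psi(v),$$
it has the same $p$ and $\eta$ as $\mu$ has for $y$. By Lemma 3.5 it is a minimizer, so $v(y_t)=v+tw$. Differentiation gives $JHw=w$, where $H=\operatorname{diag}(\Psi''(v_i))$.

Thus $H^{1/2}JH^{1/2}$ is the identity on the $k$-dimensional space $H^{1/2}V$. Its symmetric part is positive semidefinite, so its trace is at least $k$. Since $H\preceq\mathrm{id}$, we get $k\le\operatorname{tr}(JH)\le\operatorname{tr}J$.

*Step 3: Stein's identity.* The scores $s_i=-\nabla\log\varrho_i(y_i)$ are independent and centered. Integration by parts against a smooth compactly supported cutoff $\chi$ gives
$$\mathbb E[\chi\operatorname{tr}J]=\mathbb E[\chi\langle v,s\rangle]-\mathbb E\langle v,\nabla\chi\rangle.$$
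By (2) and (4), $v$ is square integrable. Letting $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$ yields $\mathbb E\operatorname{tr}J=\mathbb E\langle v,s\rangle$.

Let $Z=\sup_{u\in\mathcal U}|\sum_iu(x_i)s_i|$. Expanding $f_\mu$ into units shows that $\langle v,s\rangle\le\sqrt q\,P(\mu)Z$. For a $[-1,1]$-valued class of pseudo-dimension at most $d_{\mathcal U}$ and independent centered real variables $\xi_i$, one has
$$\mathbb E\sup_u\Big|\sum_iu(x_i)\xi_i\Big|^2\le C_1^2\,d_{\mathcal U}\sum_i\mathbb E\xi_i^2.$$
This is the standard consequence of symmetrization, chaining and the uniform entropy bound for such classes (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6). Summing over the coordinates of $Y$ gives $\mathbb EZ^2\le C_1^2d_{\mathcal U}n\mathcal I$. By (4), $\mathbb EP(\mu)^2\le B^2/\lambda^2$. The first bound follows from the Cauchy–Schwarz inequality.

*Step 4: Compactly supported data.* In the setting of part 2, the quantities $P(\mu)$, $|v_i|$ and $n|p_i|$ are uniformly bounded. So is $\|J\|$, by (5). On $\mathcal S$ we have $\alpha(A)=\eta(A)\le C|W|$, so $\mathcal S$ lies in a fixed ball.

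Consequently, all minimizers extend holomorphically, with a uniform bound, to a fixed complex neighborhood of the cube. By Bernstein's approximation theorem, they are approximated on the cube to within $Ce^{-ct}$ by polynomial maps of degree $t$. Let $\Pi$ be the orthogonal projection of $Y^n$ onto the value vectors of such maps. Then $\operatorname{rank}\Pi\le C(t+1)^d$ and $|(\mathrm{id}-\Pi)v|\le C\sqrt n\,e^{-ct}$. Applying Stein's identity to $(\mathrm{id}-\Pi)v$, we obtain
$$\mathbb E\operatorname{tr}J=\mathbb E\operatorname{tr}(\Pi J)+\mathbb E\langle(\mathrm{id}-\Pi)v,s\rangle\le C(t+1)^d+Cn\sqrt{\mathcal I}\,e^{-ct}.$$
It remains to take $t$ to be a large multiple of $\log(n+\mathcal I)$. ∎

*Proof of Theorem 3.3.* By Lemma 3.7, Markov's inequality and $K\ge n/(4Q)$, we have $k<K$ with probability at least $1-\delta_n$. Assume this, and choose $A_1,\dots,A_k\in\mathcal S$ such that the $w_{A_j}$ form a basis of $V$.

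Let $A\in\mathcal S$ be arbitrary and write $w_A=\sum_jc_jw_{A_j}$. The function $\overline\Phi_A-\sum_jc_j\overline\Phi_{A_j}$ vanishes at every $x_i$, and its coordinates lie in $\mathcal T(\theta,\theta_1,\dots,\theta_k)$. Since $k+1\le K$, it vanishes identically by Lemma 3.2. Lemma 3.6 now gives
$$\mathcal U(\Phi_A)\subseteq\mathcal U(\overline\Phi_A)\subseteq\bigcup_{j\le k}\mathcal U(\overline\Phi_{A_j}).$$
Hence the coordinates of *every* minimizing function lie in the single space $\mathcal T(\theta_1,\dots,\theta_k)$. Any two minimizers agree at the $x_i$, so they agree everywhere, again by Lemma 3.2. One of them is a $G$-invariant measure, so the common function is equivariant. ∎

### 3.3 Convergence

Let $\vartheta=(r_j,A_j)_{j\le m}$. We treat both strategies together, writing $\varphi=\Phi$ for Aug and $\varphi=\overline\Phi$ for Equi. Put $f=\sum_jr_j^2\varphi_{A_j}$ and
$$F_{i,g}(\vartheta)=\ell(f(gx_i),gy_i)+\lambda\sum_jr_j^2\alpha(A_j).$$
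The objective $F(\vartheta)$ is the average of the $F_{i,g}$. For Equi, $F_{i,g}$ does not depend on $g$, and $\vartheta$ represents the invariant measure $\sum_jb_j\mathbb E_g\delta_{gA_j}$. By Lemma 3.5, both objectives have minimum $F^\star$ for large $m$.

We consider the gradient flow $\dot\vartheta=-\nabla F(\vartheta)$ and SGD,
$$\vartheta_{t+1}=\vartheta_t-\gamma_t\nabla F_{i_t,g_t}(\vartheta_t),$$
with independent uniform $(i_t,g_t)$ and deterministic steps $\gamma_t>0$. Initially $r_j=m^{-1/2}$, and the $A_j$ are independent draws from any fixed non-degenerate Gaussian.

The first observation is that nearly optimal stationary points are optimal.

**Lemma 3.8.** *For each training set there is an $\varepsilon_0>0$ such that, for every $m$, the objective has no critical value in $(F^\star,F^\star+\varepsilon_0]$.*

*Proof.* For a given network $f$, let
$$u_{i,g}(A)=\lambda\alpha(A)+\langle\nabla_v\ell(f(gx_i),gy_i),\varphi_A(gx_i)\rangle,$$
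and let $u$ be the average of the $u_{i,g}$. Then
$$\partial_{r_j}F_{i,g}=2r_ju_{i,g}(A_j),\qquad\nabla_{A_j}F_{i,g}=b_j\nabla u_{i,g}(A_j). \tag{6}$$
So $\vartheta$ is stationary exactly when $u(A_j)=0$ and $\nabla u(A_j)=0$ for all $j$ with $b_j>0$.

By the conic Carathéodory theorem, we can reweight these branches so that at most $N+1$ remain, while preserving the penalty and all values $f(gx_i)$. This leaves $u$ and $F$ unchanged. Every critical value at any width is therefore a critical value at width $N+1$. By definability, there are only finitely many of those. ∎

**Theorem 3.9.** *Fix a training set for which the conclusion of Theorem 3.3 holds, and let $\delta>0$. There is an $m_0$ such that for every $m\ge m_0$ there is a $\bar\gamma>0$ with the following property. Run Aug or Equi with gradient flow, or with SGD whose steps satisfy $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2\le\bar\gamma$. Then, with probability at least $1-\delta$, the network function converges to $f^\star$, uniformly on compact subsets of $X$.*

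*Proof.* *Step 1: Constants.* By the law of large numbers and (2), there is an $F_0\ge F^\star$ such that $F(\vartheta_0)\le F_0$ with probability tending to one as $m\to\infty$. On $\{F\le F_0+1\}$, the penalty and the network values are bounded independently of $m$. Hence there are constants $C,\rho$ and an increasing polynomial $\Lambda$, all independent of $m$, such that on this set
$$u_{i,g}\ge-C,\qquad u_{i,g}(A)\ge\lambda/2\ \text{ for }|A|\ge\rho,\qquad|\nabla u_{i,g}(A)|\le\Lambda(|A|). \tag{7}$$
Choose $0<\varepsilon\le\min(\varepsilon_0,1)$ with $2\varepsilon\Lambda(\rho+2)\le\lambda^2$. At a minimizer we have $u=\lambda(\alpha-\eta)$. Thus (3) and (7) show that
$$F(\vartheta)\le F^\star+\varepsilon\ \text{ and }\ |A_j|\ge\rho\quad\Longrightarrow\quad b_j\le2\varepsilon/\lambda. \tag{8}$$

*Step 2: The flow becomes nearly optimal.* Fix an optimal network with weights $b_l^\star>0$ and distinct branches $A_l^\star$. Choose $\beta>0$ so small that the balls of radius $2\beta$ around the $A_l^\star$ are disjoint, and any network that distributes the weight $b_l^\star$ within the $l$-th ball, for each $l$, has objective at most $F^\star+\varepsilon/8$.

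Let $I_l=\{j:|A_j(0)-A_l^\star|<\beta\}$. With probability tending to one,
$$F(\vartheta_0)\le F_0,\qquad\max_j|A_j(0)|\le\log m,\qquad|I_l|\ge cm\ \text{ for all }l,$$
where $c>0$ is independent of $m$. We restrict to such initializations. Put $\nu_j=b_l^\star/|I_l|$ for $j\in I_l$, and $\nu_j=0$ for all remaining $j$. The relative entropy
$$E(t)=\frac14\sum_j\Big(\nu_j\log\frac{\nu_j}{b_j(t)}-\nu_j+b_j(t)\Big)\ge0$$
satisfies $E(0)\le E_0$ for a constant $E_0>0$ independent of $m$. Set $T=8E_0/\varepsilon$.

The flow exists for all times, since $\int|\dot\vartheta|^2dt\le F_0$. By (6), $\dot b_j=-4b_ju(A_j)$, so $b_j\le e^{4CT}/m$ on $[0,T]$. For large $m$, each $A_j$ therefore moves by at most
$$Te^{4CT}\Lambda(\log m+1)/m<\min(\beta,1)$$
during this time. Since $u(A_j)=\partial F/\partial b_j$ and $F$ is convex in $b$,
$$\dot E=\sum_j(\nu_j-b_j)u(A_j)\le F^\star+\varepsilon/8-F(\vartheta(t))\qquad\text{on }[0,T].$$
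We integrate and use that $F$ decreases along the flow. This gives $F(\vartheta(T))\le F^\star+\varepsilon/4$.

Now fix a large $m$. For SGD, let $t_0$ be the first index with $\sum_{t<t_0}\gamma_t\ge T$. The trajectories above lie in a compact set, near which the gradients are Lipschitz and the gradient noise is bounded. By Doob's inequality, the accumulated noise up to the exit from this neighborhood is $O(\sqrt{\bar\gamma})$ in probability. Grönwall's inequality then shows that $\vartheta_{t_0}\to\vartheta(T)$ in probability as $\bar\gamma\to0$, uniformly over our initializations. With probability as close to one as we like, we thus have, at time $t_0$,
$$F\le F^\star+\varepsilon/2,\qquad|A_j|\le\log m+2,\qquad b_j\le2e^{4CT}/m. \tag{9}$$

*Step 3: No branch escapes.* Let $\tau$ be the first time after $t_0$ at which $F>F^\star+\varepsilon$. We claim that before $\tau$, the iterates stay in the compact set
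$$\Omega=\{F\le F_0+1,\ \max_j|A_j|\le\log m+3\}.$$
We may assume that $\log m\ge\rho$, and that $\bar\gamma$ is so small that on $\Omega$ all steps have length at most one and $2\gamma_tu_{i,g}(A_j)\le1$.

While $|A_j|\ge\rho$, (6) and (7) give $b_j(t+1)\le(1-\lambda\gamma_t)b_j(t)$. Consider an excursion of $A_j$ into this region that begins at radius at most $R$ with weight $b$. Along it, $\sum_t\gamma_tb_j(t)\le b/\lambda$. If $\Lambda(R+1)\,b/\lambda\le1$, induction over the steps shows that $|A_j|\le R+1$ throughout.

For an excursion in progress at $t_0$, this condition holds with $R=\log m+2$ by (9), since $m$ is large and $\Lambda$ is a polynomial. For a later excursion, it holds with $R=\rho+1$, by (8) and the choice of $\varepsilon$. This proves the claim.

*Step 4: Convergence.* For $t_0\le t<\tau$, Taylor's formula gives
$$F(\vartheta_{t+1})=F(\vartheta_t)-\gamma_t|\nabla F(\vartheta_t)|^2+\gamma_tM_t+O(\gamma_t^2),$$
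where the $M_t$ are bounded martingale differences. The sums of the last two terms, stopped at $\tau$, converge almost surely. By Doob's inequality, they stay below $\varepsilon/2$ with probability tending to one as $\bar\gamma\to0$.

On that event, $\tau=\infty$, the values $F(\vartheta_t)$ converge, and $\sum_t\gamma_t|\nabla F(\vartheta_t)|^2<\infty$. Since $\sum_t\gamma_t=\infty$ and $\Omega$ is compact, some accumulation point is stationary. By Lemma 3.8, the limiting value is $F^\star$. Every accumulation point is therefore a minimizer and computes $f^\star$. By compactness and continuity, the network functions converge to $f^\star$ locally uniformly.

For gradient flow, Steps 3 and 4 apply from time $T$ on, with integrals in place of sums and without noise terms. ∎

## 4 Conclusion

We have shown that a finite, randomly initialized network of parallel deep branches can learn an exact symmetry from augmentation. The group enters training only through the samples, yet the limiting function is the one learned by the equivariant architecture. In this setting the augmented objective has a layerwise equivariant global minimizer, and all of its nearly optimal stationary points compute the same equivariant function.

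### 4.1 Practical take-aways

The proof uses trainable branch weights, a penalty that is linear in these weights, and a last activation that admits no hidden cancellations. It needs neither an equivariant initialization nor full orbits in a batch. The convergence guarantee is qualitative, however. We do not bound $m_0$ or the training time, and our argument requires the initial branches to cover neighborhoods of the optimal ones, which can take exponentially many of them.

### 4.2 Future work

We have not treated dense deep networks with ordinary weight decay, exactly noise-free labels, or samples that are small compared with one branch. For continuous groups, the question itself must change. By Lemma 3.1, the units of an equivariant network form a finite $G$-stable set, so each must already be invariant under the identity component of $G$.

## A Architectures covered by the framework

The following operations can be written as in Assumption 1, and have polynomially bounded values and derivatives:

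- affine layers, convolutions, average pooling and residual connections;
- products, and hence multiplicative gates;
- $\tanh$, the logistic function, SiLU and the $\tanh$ form of GELU;
- softmax, and hence attention;
- layer normalization with a positive stabilizing constant.

Any finite composition of them satisfies Assumption 1.

Suppose that $x$ enters only through a fully connected layer $x\mapsto Ux+b$. Then Assumption 2 holds with trivial $\pi$, by letting $g$ map $U$ to $Ug^{-1}$ and fix all other parameters. It also holds for convolutional networks on square images under rotations by multiples of $90^\circ$, provided that filter supports, padding and pooling respect these rotations. In that case $g$ rotates the filters, and $\pi(g)$ rotates the last feature map.

## B Theorem 3.3 does not hold with SiLU as the last activation

Let $X=Y=\mathbb R^2$, and let $G$ be the group of signed permutation matrices. Take the squared loss, $\kappa=2$, and
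$$\Phi_A(x)=W\sigma(\langle\theta,x\rangle),\qquad\sigma(z)=\frac z{1+e^{-z}}.$$
We have $\sigma(z)-\sigma(-z)=z$, $-\mathrm{id}\in G$, and $\mathbb E_g\,gMg^\top=\frac12(\operatorname{tr}M)\,\mathrm{id}$. Hence $\overline\Phi_A(x)=\frac14\langle W,\theta\rangle x$, so invariant measures compute maps $x\mapsto cx$.

The ratio $\langle W,\theta\rangle/\alpha(A)$ has maximum $1/8$, attained on the circle $\Gamma=\{W=\theta,\ |\theta|^2=1/2\}$. The least penalty of $x\mapsto cx$ is therefore $32|c|$. Suppose that $\frac1n\sum_i\langle x_i,y_i\rangle>32\lambda$. Then the optimal $c$ is positive, and every invariant measure on $\Gamma$ with the right total weight is a minimizer.

Choose $N+2$ distinct, pairwise non-antipodal points $A_j\in\Gamma$, and such a minimizer $\mu$ with positive weight at each. By counting dimensions, there is a nonzero vector $(c_j)$ with $\sum_jc_j=0$ such that $e=\sum_jc_j\Phi_{A_j}$ vanishes at all $gx_i$. For small $t\ne0$, the measure $\mu+t\sum_jc_j\delta_{A_j}$ has the same risk and penalty as $\mu$, so it is a minimizer.

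The function $e$ is nonzero: on a generic complexified line through the origin, the term with the largest slope has a pole that no other term has. However, the group average of $e$ is $\frac18\sum_jc_j\,x=0$. So $e$ is not equivariant, and neither is the minimizing function $f_\mu+te$. This holds for every $n$.

## C Proofs

*Proof of Lemma 3.1.* We use Theorem 3 of Ax (1971). If $\zeta_1,\dots,\zeta_r$ are analytic functions on $\mathbb R^d$ that are linearly independent over $\mathbb Q$ modulo constants, then
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(\zeta,e^\zeta)\ge r+\operatorname{rank}(\partial\zeta/\partial x).$$
Adjoin coordinates of $x$ whose differentials complete those of $\zeta$ to rank $d$. Each raises the transcendence degree by one, because an element algebraic over a field has its differential in the span of the differentials of that field. Thus
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(x,\zeta,e^\zeta)\ge r+d. \tag{10}$$

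Let $\tanh h_1,\dots,\tanh h_s$ be the given units. List the functions $2h_j$, together with the arguments of all exponentials used in computing the $h_j$. Take a maximal subfamily that is $\mathbb Q$-linearly independent modulo constants. After dividing it by a common denominator, we obtain $\zeta_1,\dots,\zeta_r$ such that every listed function is a constant plus an integer combination of the $\zeta_l$.

All exponentials in the computation then lie in $\mathbb R(e^\zeta)$, and all other operations are algebraic. Hence each $\zeta_l$ is algebraic over $\mathbb R(x,e^\zeta)$. By (10), the functions $e^{\zeta_1},\dots,e^{\zeta_r}$ are algebraically independent.

Write $h_j=L_j(\zeta)$. The $L_j$ are non-constant affine functions on $\mathbb R^r$, pairwise distinct up to sign. A relation $c_0+\sum_jc_j\tanh h_j=0$ is a rational identity in the $e^{\zeta_l}$. By algebraic independence, it implies
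$$c_0+\sum_jc_j\tanh L_j(z)=0\qquad\text{for all }z\in\mathbb R^r.$$

Restrict this identity to a generic line. After sign changes, its terms become $\tanh(a_jt+b_j)$, with $a_j>0$ and distinct pairs $(a_j,b_j)$. Suppose that some $c_j$ with $j\ge1$ is nonzero, and choose such a $j$ with maximal $a_j$. Its term has a pole at $t=(\mathrm i\pi/2-b_j)/a_j$. Terms with smaller slope have no pole this close to the real axis, and the poles of the other terms with the same slope have a different real part. This is a contradiction, so all coefficients vanish. ∎

*Proof of Lemma 3.2.* It suffices to treat $k=K$. The functions in question form an analytic, definable family $f_\omega$, where $\omega$ consists of the $\theta_j$ and the linear coefficients. Thus $\omega$ has $KQ+1<n$ components.

If $f_\omega\not\equiv0$, its zero set has dimension at most $d-1$. The definable set
$$\{(\omega,x_1,\dots,x_n): f_\omega\not\equiv0,\ f_\omega(x_1)=\dots=f_\omega(x_n)=0\}$$
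therefore has dimension at most $KQ+1+n(d-1)<nd$. Its projection to $X^n$ has dimension less than $nd$, and is hence a null set. ∎
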